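\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\id}{\mathrm{id}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Dir}{\mathcal{D}}

\title{Mixing Time and the Critical Coupling for Synchronization on Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ agents on a compact connected Lie group, with natural velocities differing by at most $\sigma$. They are coupled with gain $k$ over a connected, undirected, weighted graph, through a potential that is invariant under conjugation and inversion and has a non-degenerate minimum at the identity. Let $\tau$ be the mixing time of the graph and $\lambda_2$ its algebraic connectivity. It is shown that $k\geq C\tau\sigma$ guarantees a unique phase-locked state of small diameter, and that this state is exponentially stable. If the Hessian of the potential at the identity is scalar, the state attracts every configuration of small diameter. All constants are independent of the graph. The worst-case gain needed for locking within a small diameter $\rho$ is of exact order $\tau\sigma/\rho$ on every graph. On non-Abelian groups, if $k\leq c\sigma/(\lambda_2\log n)$, then suitable natural velocities with a large mean make every locked state unstable, whatever its diameter. For the Lohe model on $U(N)$, $N\geq2$, over a line graph, the worst-case gain for stable locking is of order $n^2\sigma$, compared with $n\sigma$ on the circle.
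\end{abstract}

\section{Introduction}

A network of agents with different natural velocities can move in unison only if its coupling is strong enough. How the required gain depends on the network is a basic question for oscillator arrays, rigid body formations and quantum networks.

For Kuramoto oscillators on the circle, the standard sufficient conditions compare $k\lambda_2$ with a Euclidean norm of the frequency differences \cite{DB}. For a given spread of frequencies, this norm can grow like a power of the number $n$ of agents. Exact conditions are known on trees \cite{DCB}. There are also maximum-norm tests that control the phase differences across edges \cite{JB}, and conditions independent of $n$ on dense graphs \cite{Ling}.

Lohe \cite{Lohe} extended the model to unitary groups. For all-to-all coupling, the formation and stability of locked states were proved by Ha and Ryoo \cite{HR}, and by Ryoo \cite{Ryoo} for Lie groups and couplings more general than those considered here. Equilibria of matrix models and their linear stability are studied in \cite{DeVille,BCS}. For identical Lohe oscillators on any connected undirected graph, an explicit domain of attraction was recently found in \cite{LLZ}.

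Our starting point is the work of Seshan, Banavar and Mahindrakar \cite{SBM}, who couple non-identical agents on a compact Lie group over an arbitrary graph through a $G$-polar Morse function. They support the existence of synchronous solutions on general graphs by a counting argument, state that cohesive ones are locally exponentially stable, and ask for rates and gain bounds. Their statements need two amendments in the non-Abelian case. Equal left velocities are possible only if the natural velocities commute with their mean (Lemma \ref{lem:left}), so in general one must look for constant inter-agent errors, that is, for phase locking. Also, the neighborhood in their stability theorem is too large (Theorem \ref{thm:radius}).

The present work gives the following results. The graph is undirected and connected, and the potential is \emph{admissible} (Definition \ref{def:adm}), a class that contains all $G$-polar Morse functions. The constants depend only on the group, its metric and the potential.

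\begin{enumerate}
\item If $k\geq C\tau\sigma$, where $\tau$ is the mixing time and $\sigma$ is the spread of the natural velocities, there is a unique locked state of small diameter. It is exponentially stable with rate at least $ck\lambda_2$. For isotropic potentials it attracts all configurations below a fixed diameter (Theorem \ref{thm:main}, the main result). In particular $k\lambda_2\geq C\sigma\log n$ suffices. The all-to-all weights $1/n$ give $\tau=1$.
\item On every graph, the worst-case gain for locking within a small diameter $\rho$ is of exact order $\tau\sigma/\rho$ (Theorem \ref{thm:sharp}).
\item On every non-Abelian group and every graph, stable locking of any diameter requires $k\geq c\sigma/(\lambda_2\log n)$ in the worst case (Theorem \ref{thm:nec}). The velocities that show this have a large mean. On the line graph, if the other critical points of the potential are strict saddles or maxima with a negative Hessian direction, the exact order is $n^2\sigma$ (Theorem \ref{thm:line}). On the circle it is $n\sigma$.
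\item Solutions with equal left velocities that lie in a ball of a fixed small radius are stable for every graph and gain. For the standard potential on $SU(2)$ the optimal radius is $\pi/8$ (Theorem \ref{thm:radius}).
\end{enumerate}

The sufficient condition adapts a device from the theory of harmonic maps with small image \cite{HKW,Kendall}, where a quadratic gradient term is controlled by applying the Laplacian to a squared distance. Its optimality uses a theorem of Aldous \cite{Aldous}. The logarithm in the necessary condition comes from the phenomenon in Kahan's theorem on nearly Hermitian matrices \cite{Kahan}.

\section{Mathematical Preliminaries}

Adding a skew-symmetric matrix can stabilize an unstable symmetric matrix. The following variant of Kahan's estimate limits this effect.

\begin{lem}\label{lem:trace}
Let $H$ be real symmetric and $S$ real skew-symmetric, with $\|S\|\leq b$ and $b>0$. Suppose that all eigenvalues of $H+S$ have non-negative real part. Then, with $t=1/(3b)$,
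\[
e^{-t\lambda_{\min}(H)}\leq 2\tr e^{-t'H}\qquad\text{for all } t'\in[0,t].
\]
\end{lem}

\begin{proof}
If $t_0+\dots+t_l=t$ with $t_j\geq0$, H\"older's inequality for Schatten norms gives
$|\tr(e^{-t_0H}Se^{-t_1H}\cdots Se^{-t_lH})|\leq b^l\tr e^{-tH}$. The Dyson series therefore yields
\[
|\tr e^{-t(H+S)}-\tr e^{-tH}|\leq(e^{1/3}-1)\tr e^{-tH}\leq\tfrac12\tr e^{-tH}.
\]
Let $\kappa_j$ be the eigenvalues of $H+S$, and let $x_j$ be an orthonormal basis in which $H+S$ is triangular. Then $\re\kappa_j=\langle x_j,Hx_j\rangle\geq0$, and
\[
e^{-t\lambda_{\min}(H)}\leq\tr e^{-tH}\leq2\sum_je^{-t\re\kappa_j}\leq2\sum_je^{-t'\langle x_j,Hx_j\rangle}\leq2\tr e^{-t'H}.
\]
The last step is Jensen's inequality.
\end{proof}

\subsection{Graph Theoretic Preliminaries}

Throughout, the graph has $n\geq2$ vertices and weights $a_{ij}=a_{ji}\geq0$, and is connected. Its Laplacian is $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, with smallest positive eigenvalue $\lambda_2$ and pseudo-inverse $L^\dagger$. For $x=(x_1,\dots,x_n)$ with entries in a Euclidean space, put
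\[
\|x\|^2=\sum_i|x_i|^2,\quad \osc x=\max_{i,j}|x_i-x_j|,\quad \Dir(x)=\sum_{i<j}a_{ij}|x_i-x_j|^2 .
\]
If $\sum_ix_i=0$, then $\Dir(x)\geq\lambda_2\|x\|^2$. The matrices $P_t=e^{-tL}$ are stochastic.

\begin{defn}
Let $\delta(t)=\frac12\max_{i,j}\sum_l|P_t(i,l)-P_t(j,l)|$. The \textbf{mixing time} is $\tau=\min\{t:\delta(t)\leq1/e\}$.
\end{defn}

We have $\osc(P_tx)\leq\delta(t)\osc x$, so $P_\tau$ reduces oscillations by a factor of at least $e$. Since $e^{-\lambda_2t}\leq\delta(t)\leq\sqrt n\,e^{-\lambda_2t}$,
\begin{equation}\label{eq:tau}
\frac1{\lambda_2}\leq\tau\leq\frac{1+\frac12\log n}{\lambda_2}.
\end{equation}
The following is one of Aldous's equivalences for reversible chains in continuous time.

\begin{thm}[\cite{Aldous}; see also {\cite[Chapter 4]{AF}}]\label{thm:aldous}
There is an absolute constant $c_A>0$ such that $\frac12\max_{i,j}\sum_l|L^\dagger_{il}-L^\dagger_{jl}|\geq c_A\tau$. Equivalently, $\osc(L^\dagger x)\geq c_A\tau$ for some $x\in\{0,1\}^n$.
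\end{thm}

For a vector $\gamma\in\mathbb{R}^n$ with non-negative entries, define
\[
\Phi_t(\gamma)=\max_i\int_0^t(P_s\gamma)_i\,ds .
\]
This quantity is non-decreasing and subadditive in $t$. The classical Picone argument turns a bound on it into a weighted Poincar\'e inequality.

\begin{lem}\label{lem:hardy}
If $\sum_i\eta_i=0$, then $\sum_i\gamma_i|\eta_i|^2\leq4\Phi_\tau(\gamma)\Dir(\eta)$.
\end{lem}

\begin{proof}
Assume $\gamma\neq0$ and put $\psi=\int_0^\infty e^{-t/\tau}P_t\gamma\,dt$. Then $(L+\tau^{-1})\psi=\gamma$ and $0<\psi_i\leq\sum_{l\geq0}e^{-l}\Phi_\tau(\gamma)\leq2\Phi_\tau(\gamma)$. By the arithmetic-geometric mean inequality,
\[
(\psi_i-\psi_j)\Big(\frac{|\eta_i|^2}{\psi_i}-\frac{|\eta_j|^2}{\psi_j}\Big)\leq(|\eta_i|-|\eta_j|)^2\leq|\eta_i-\eta_j|^2 .
\]
Summing with weights $a_{ij}$ and using \eqref{eq:tau} gives
$\sum_i\gamma_i|\eta_i|^2/\psi_i\leq\Dir(\eta)+\|\eta\|^2/\tau\leq2\Dir(\eta)$.
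\end{proof}

\subsection{Geometric and Group Theoretic Preliminaries}

Let $G$ be a compact connected Lie group of dimension $m\geq1$, with identity $\id$, Lie algebra $\g$, and a bi-invariant metric with distance $d$. The geodesics are the curves $g\exp(tX)$. Left-invariant vector fields satisfy $\nabla_XY=\frac12[X,Y]$, and each $\ad_X$ is skew-symmetric.

The left-translated differential of $\exp$ at $u$ is $J(u)=(I-e^{-\ad_u})/\ad_u$. Hence, for small $u,u'$,
\begin{equation}\label{eq:bch}
\log\big(\exp(-u')\exp u\big)=J(u)(u-u')+O(|u-u'|^2).
\end{equation}
Suppose that $\g=\bigoplus_\nu\g_\nu$ is an orthogonal sum of ideals, and denote components by superscripts. Distinct ideals commute, so \eqref{eq:bch} holds in each component separately. For small $u,u'$ this gives
\begin{equation}\label{eq:comp}
\tfrac12|(u-u')^\nu|^2\leq\big|\log(\exp(-u')\exp u)^\nu\big|^2\leq2|(u-u')^\nu|^2 .
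\end{equation}
In particular, $d(\exp u,\exp u')$ and $|u-u'|$ agree within a factor of two.

\section{The Notion of Admissible Potentials}

\begin{defn}\label{def:adm}
A smooth function $V:G\to\mathbb{R}$ is \textbf{admissible} if
\begin{itemize}
\item $V(g^{-1})=V(g)=V(hgh^{-1})$ for all $g,h\in G$;
\item its Hessian $Q$ at the critical point $\id$ is positive definite.
\end{itemize}
Let $q$ be the least eigenvalue of $Q$. The potential is \textbf{isotropic} if $Q=qI$.
\end{defn}

Write $f(g)=g^{-1}\operatorname{grad}V(g)\in\g$. Differentiating the two symmetries gives
\begin{equation}\label{eq:sym}
f(g^{-1})=-f(g),\qquad f(hgh^{-1})=\Ad_hf(g).
\end{equation}
The operator $Q$ commutes with $\Ad$, so its eigenspaces $\g_\nu$ are ideals. Denote the corresponding eigenvalues by $q_\nu$. Isotropy is automatic when $\g$ is simple or one-dimensional. The trace potential $V(g)=\re\tr(I-g)$ is admissible and isotropic on every closed connected subgroup of $U(N)$ with the Frobenius metric. Thus every $G$ carries an isotropic potential for some bi-invariant metric.

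Every $G$-polar Morse function in the sense of \cite{SBM} is admissible. Indeed, its left and right translated gradients agree, which means $\Ad_gf(g)=f(g)$. The derivative of $V$ along a conjugation is then $\langle f(g),\Ad_g^{-1}X-X\rangle=0$. The inclusion is strict. An isolated critical point of a conjugation-invariant function is central, and the maximum is a critical point, so $SO(3)$ carries no $G$-polar Morse function.

From now on, $V$ is a fixed admissible potential. \emph{Unless stated otherwise, the positive constants $c,C$, those implied by $O(\cdot)$, and the meaning of ``small'' depend only on $G$, its metric and $V$.} The values of $c$ and $C$ may change between occurrences.

\begin{lem}\label{lem:psi}
For $p$ near $\id$ and small $u,u'$, let
\[
\Psi(p,u,u')=J(u)^{-1}\big[f(p\exp(-u')\exp u)-f(p)\big].
\]
Then $|\Psi(p,u,u')-Q(u-u')|\leq C\big(d(p,\id)+|u-u'|\big)|u-u'|$.
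\end{lem}

\begin{proof}
Taylor's theorem gives $f(p\exp X)-f(p)=QX+O((d(p,\id)+|X|)|X|)$. Insert \eqref{eq:bch}, and use the fact that $Q$ commutes with $J(u)$.
\end{proof}

\section{Synchronization on Compact Lie Groups}

\subsection{The protocol and synchronization notions}

Let $E_{ij}=g_j^{-1}g_i$. The protocol of \cite{SBM}, with natural velocities $w_i\in\g$ and gain $k>0$, is
\begin{equation}\label{eq:sys}
v_i:=g_i^{-1}\dot g_i=w_i-kF_i(g),\qquad F_i(g)=\sum_ja_{ij}f(E_{ij}).
\end{equation}
Here $F$ is the left-translated gradient of $V_T=\sum_{i<j}a_{ij}V(E_{ij})$, and $\sum_iF_i=0$. The trace potential gives the Kuramoto model on $U(1)$ and the Lohe model on $U(N)$. Put
\[
\sigma=\osc w,\qquad \bar w=\frac1n\sum_iw_i,\qquad \diam g=\max_{i,j}d(g_i,g_j).
\]
Rescaling time replaces $(w,k)$ by $(w/k,1)$, so we take $k=1$ in the proofs.

The system is invariant under common left translations. It induces a flow on the compact Riemannian manifold $M=G^n/G$, whose points $[g]$ are determined by the errors and whose distance is
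\[
\dist([g],[h])^2=\min_{y\in G}\sum_id(g_i,yh_i)^2 .
\]

\begin{defn}
A solution is \textbf{locked} if all $E_{ij}$ are constant. The corresponding equilibrium in $M$ is a \textbf{locked state}. It is \textbf{exponentially stable} if all eigenvalues of its linearization have negative real part, and \textbf{exponentially unstable} if one has positive real part. As in \cite{SBM}, a solution is \textbf{left velocity synchronized} if $v_1(t)=\dots=v_n(t)$ for all $t$.
\end{defn}

\begin{lem}\label{lem:left}
A left velocity synchronized solution has the form $g_i(t)=h_i\exp(t\bar w)$, and can exist only if $[\bar w,w_i]=0$ for all $i$. Right multiplication by $\exp(-t\bar w)$ then transforms \eqref{eq:sys} into the system with natural velocities $w_i-\bar w$, of which $h$ is an equilibrium.
\end{lem}

\begin{proof}
Summing \eqref{eq:sys} shows that the common velocity is $\bar w$. By \eqref{eq:sym}, $w_i-\bar w=\Ad_{\exp(-t\bar w)}F_i(h)$ for all $t$. Hence $F_i(h)=w_i-\bar w$, and this vector commutes with $\bar w$. The last assertion follows by substitution.
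\end{proof}

We call such a solution exponentially stable or unstable when $[h]$ is so for the transformed system. Right multiplication is an isometry of $M$ and does not change growth rates. The two definitions therefore agree for solutions that are also locked.

\begin{defn}
The \textbf{critical gain} $k_{\mathrm{stab}}$ of a graph is the infimum of those $k_0$ such that an exponentially stable locked state exists for all $k\geq k_0$ and all $w$ with $\sigma\leq1$. The gain $k_{\mathrm{coh}}(\rho)$ is defined in the same way, asking instead for a locked state of diameter at most $\rho$.
\end{defn}

\subsection{A necessary condition on non-Abelian groups}

\begin{thm}\label{thm:nec}
Let $G$ be non-Abelian. There is $c>0$ with the following property. For every graph and all $k,\sigma>0$ with $k\lambda_2\log n\leq c\sigma$, there are pairwise commuting natural velocities of spread $\sigma$ for which every locked solution and every left velocity synchronized solution is exponentially unstable. For these velocities, the errors fail to converge from almost every initial condition.
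\end{thm}

Fix orthonormal $X,Y\in\g$ with $Z=[X,Y]\neq0$. Let $\mathbb{T}$ be a maximal torus whose Lie algebra $\mathfrak{t}$ contains $Z$, and fix a regular element $\Lambda\in\mathfrak{t}$. The stabilizer of $\Lambda$ under $\Ad$ is $\mathbb{T}$, and $\ad_\Lambda$ is invertible on $\mathfrak{t}^\perp$. We first show that a large mean velocity reduces locking to left velocity synchronization.

\begin{lem}\label{lem:torus}
Fix the graph, the gain and $\omega_1,\dots,\omega_n\in\mathfrak{t}$. For all sufficiently large $R$, every locked solution with $w_i=R\Lambda+\omega_i$ is left velocity synchronized.
\end{lem}

\begin{proof}
In this proof, constants may depend on all the fixed data, but not on $R$ or on the solution. Write $v_i=R\Lambda+z_i$, where $z_i=\omega_i-F_i$ is bounded. Constancy of $E_{ij}$ gives $\Ad_{E_{ij}}v_i=v_j$, that is,
\begin{equation}\label{eq:R}
R(\Ad_{E_{ij}}\Lambda-\Lambda)=z_j-\Ad_{E_{ij}}z_i .
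\end{equation}
By compactness, $\Delta=\max_{i,j}d(E_{ij},\mathbb{T})$ tends to zero as $R\to\infty$, uniformly over locked solutions.

By \eqref{eq:sym}, $f(\mathbb{T})\subset\mathfrak{t}$. The $\mathfrak{t}^\perp$-component of each $z_i$ is thus $O(\Delta)$, and so is that of the right side of \eqref{eq:R}. For a pair attaining $\Delta$, write $E_{ij}=\exp(W)y$ with $y\in\mathbb{T}$, $W\in\mathfrak{t}^\perp$ and $|W|=\Delta$. The left side of \eqref{eq:R} is $R([W,\Lambda]+O(\Delta^2))$, whose $\mathfrak{t}^\perp$-component has norm at least $cR\Delta$. Hence $\Delta=0$ for large $R$. Then $v_i\in\mathfrak{t}$ and $v_j=\Ad_{E_{ij}}v_i=v_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
\emph{The velocities.} Take an eigenvector $x$ of $L$ for $\lambda_2$, with its sign chosen so that $A=\{i:x_i>0\}$ has at most $n/2$ elements. Its positive part $\varphi$ is non-zero and satisfies $\Dir(\varphi)\leq\langle\varphi,Lx\rangle=\lambda_2\|\varphi\|^2$. Put
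\[
\omega_i=\sigma\Big(\mathbf{1}_A(i)-\frac{|A|}n\Big)\frac Z{|Z|},\qquad w_i=R\Lambda+\omega_i,
\]
with $R$ as in Lemma \ref{lem:torus}. By Lemmas \ref{lem:left} and \ref{lem:torus}, it suffices to treat equilibria $h\in G^n$ of the system with velocities $\omega_i$. These satisfy $F_i(h)=\omega_i$.

\emph{The linearization.} At $h$ it equals $-(H+S)$, where $H$ is the Riemannian Hessian of $V_T$ and $(S\xi)_i=\frac12[\omega_i,\xi_i]$. The operator $S$ is skew-symmetric with $\|S\|\leq C_0\sigma$. Left translates of $h$ are equilibria, so non-zero eigenvalues persist on $M$. Suppose that $[h]$ is not exponentially unstable. Then Lemma \ref{lem:trace} applies with $t=1/(3C_0\sigma)$.

Write $V''_E(W)=\frac{d^2}{ds^2}V(E\exp sW)|_{s=0}$. Conjugation invariance gives
\begin{align*}
V\big(\exp(-s\xi_j)E\exp(s\xi_i)\big)&=V\big(E\exp(s\xi_i)\exp(-s\xi_j)\big)\\
&=V\big(E\exp(s(\xi_i-\xi_j)-\tfrac{s^2}2[\xi_i,\xi_j]+O(s^3))\big).
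\end{align*}
Differentiating $V_T$ twice along the geodesic $(h_i\exp s\xi_i)_i$, we obtain
\begin{equation}\label{eq:hess}
\langle\xi,H\xi\rangle=\sum_{i<j}a_{ij}\Big(V''_{E_{ij}}(\xi_i-\xi_j)-\langle f(E_{ij}),[\xi_i,\xi_j]\rangle\Big).
\end{equation}

\emph{A negative direction.} For $\beta>0$, let $\zeta(r)=re^{-\mathrm{i}\beta\log r}$ and $\zeta(0)=0$. Then $|\zeta'|^2=1+\beta^2$ and $\im(\bar\zeta\zeta')=-\beta r$. Integrating $\im(\overline{\zeta(a)}\zeta'(r))$ from $a$ to $b$ shows that, for $a,b\geq0$,
\[
\Big|\im\big(\overline{\zeta(a)}\zeta(b)\big)-\frac\beta2(a^2-b^2)\Big|\leq\frac{1+\beta^2}2(a-b)^2 .
\]
Take $\xi_i=\re\zeta(\varphi_i)X+\im\zeta(\varphi_i)Y$. Then $\|\xi\|=\|\varphi\|$, $\Dir(\xi)\leq(1+\beta^2)\Dir(\varphi)$, and $[\xi_i,\xi_j]=\im(\overline{\zeta(\varphi_i)}\zeta(\varphi_j))Z$. Both $f$ and $V''$ are bounded, and $f(E_{ij})=-f(E_{ji})$. Hence \eqref{eq:hess} gives
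\begin{align*}
\langle\xi,H\xi\rangle&\leq C(1+\beta^2)\Dir(\varphi)-\frac\beta2\sum_i\varphi_i^2\langle F_i(h),Z\rangle\\
&\leq\Big(C(1+\beta^2)\lambda_2-\frac{\beta\sigma|Z|}4\Big)\|\xi\|^2 .
\end{align*}
Put $\alpha=\sigma/\lambda_2$ and choose $\beta=\alpha|Z|/(8C)$. This yields $\lambda_{\min}(H)\leq(C-c\alpha^2)\lambda_2$. For $\alpha\geq1$, Lemma \ref{lem:trace} now gives
\begin{equation}\label{eq:heat}
e^{c\alpha}\leq C\tr e^{-t'H}\qquad\text{for }0\leq t'\leq\frac1{3C_0\sigma}.
\end{equation}
At $t'=0$ the trace is $mn$, so $\alpha\leq C\log n$. This contradicts the hypothesis if the constant in the theorem is small enough.

\emph{Non-convergence.} If the errors converge, the limit is a locked state. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, each locked state has an open neighborhood in which all forward orbits that never leave lie on a $C^1$ submanifold of positive codimension. Finitely many such neighborhoods cover the compact set of locked states. The preimages of these submanifolds under the integer-time maps form a null set, and it contains every convergent initial condition.
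\end{proof}

\subsection{A sufficient condition for arbitrary graphs}

We come to the main result. The group may now be Abelian or not, and no restriction is placed on $\bar w$.

\begin{thm}\label{thm:main}
There are $\rho_0,\varepsilon_0,C>0$, depending only on $G$, its metric and the admissible potential $V$, such that the following holds for every graph whenever
\[
\varepsilon:=\frac{\tau\sigma}k\leq\varepsilon_0 .
\]
\begin{enumerate}
\item[(a)] There is exactly one locked state $[h]$ with $\diam h\leq\rho_0$. It satisfies $\diam h\leq C\varepsilon$.
\item[(b)] Every eigenvalue of its linearization has real part at most $-(q-C\varepsilon)k\lambda_2<0$.
\item[(c)] If $V$ is isotropic, every solution with $\diam g(0)\leq\rho_0$ satisfies
\[
\dist([g(t)],[h])\leq e^{-qk\lambda_2t/2}\dist([g(0)],[h]),\qquad t\geq0 .
\]
\item[(d)] The solutions with state $[h]$ are left velocity synchronized if and only if $[\bar w,w_i]=0$ for all $i$.
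\end{enumerate}
\end{thm}

The proof rests on three lemmas, in which $k=1$. The first compares \eqref{eq:sys} with the Euclidean Laplacian flow in the maximum norm. Let $e^{-tQL}$ denote the operator on $\g^n$ that acts as $P_{q_\nu t}$ on the $\g_\nu$-components. Its norm for the maximum norm is at most $\sqrt m$.

\begin{lem}\label{lem:lin}
Let $g$ be a solution, and suppose that $V$ is isotropic or that $g$ is locked. Let $T>0$, and assume that $r=\diam g(0)+\sigma T$ is small. Then on $[0,T]$ one can write $g_i(t)=g_1(0)\exp(u_i(t))\exp(tw_1)$ with $|u_i(t)|\leq Cr$, and
\begin{equation}\label{eq:duh}
u(t)=e^{-tQL}u(0)+\int_0^te^{-(t-s)QL}b(s)\,ds+O(r^2)
\end{equation}
in the maximum norm. Here $b_i(s)=J(u_i(s))^{-1}\Ad_{\exp(sw_1)}(w_i-w_1)$ has norm at most $2\sigma$. If $g$ is locked, then $\gamma_i=\sum_ja_{ij}d(g_i,g_j)^2$ satisfies $\Phi_{qT}(\gamma)\leq Cr^2$.
\end{lem}

\begin{proof}
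The case $r=0$ is trivial. Otherwise let $[0,T']\subset[0,T]$ be the largest interval on which $\max_i|u_i|\leq4\sqrt m\,r$. Put
\[
\Gamma_i^\nu=\sum_ja_{ij}|u_i^\nu-u_j^\nu|^2,\qquad\Gamma=\sum_\nu\Gamma^\nu .
\]
By \eqref{eq:sym}, the system becomes $\dot u_i=b_i-\sum_ja_{ij}\Psi(\id,u_i,u_j)$. Lemma \ref{lem:psi} gives
\begin{equation}\label{eq:u}
\dot u+QLu=b+\mathcal{R},\qquad|\mathcal{R}_i|\leq C\Gamma_i .
\end{equation}
Define, with maxima over $\nu$, $i$ and $t\leq T'$,
\[
B=\max\int_0^t\big(P_{q_\nu(t-s)}\Gamma(s)\big)_i\,ds,\qquad
B'=\max\int_0^t\big(P_{q_\nu(t-s)}\Gamma^\nu(s)\big)_i\,ds .
\]
The identity $2\langle u_i^\nu,(Lu^\nu)_i\rangle=(L|u^\nu|^2)_i+\Gamma_i^\nu$ gives, at each vertex,
\[
\Big(\frac d{dt}+q_\nu L\Big)|u^\nu|^2=-q_\nu\Gamma^\nu+2\langle u^\nu,b+\mathcal{R}\rangle .
\]
Apply variation of constants, and use $|u_i^\nu(t)|^2\geq0$, $|u_i(0)|\leq r$ and $\sigma T\leq r$. The result is
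\begin{equation}\label{eq:B}
B'\leq C(r^2+rB).
\end{equation}

We claim that $B\leq CB'$. In the isotropic case $B=B'$. In the locked case, let $\gamma_i^\nu=\sum_ja_{ij}|(\log E_{ij})^\nu|^2$, which is constant in time. The element $\exp(-u_j)\exp u_i$ is conjugate to $E_{ij}$, so \eqref{eq:comp} gives $\frac12\gamma^\nu\leq\Gamma^\nu(t)\leq2\gamma^\nu$. With $q_+=\max_\nu q_\nu$, monotonicity and subadditivity of $\Phi$ yield
\[
B\leq C\sum_\nu\Phi_{q_+T'}(\gamma^\nu)\leq C\sum_\nu\Phi_{q_\nu T'}(\gamma^\nu)\leq CB' .
\]

For small $r$, the claim and \eqref{eq:B} imply $B\leq Cr^2$. Variation of constants in \eqref{eq:u} proves \eqref{eq:duh} on $[0,T']$. It also gives $|u_i^\nu|\leq2r+Cr^2\leq3r$, and hence $|u_i|\leq3\sqrt m\,r$. Therefore $T'=T$. Finally, in the locked case, $\Phi_{qT}(\gamma)\leq2qB$.
\end{proof}

\begin{lem}\label{lem:diam}
There is $\rho_1>0$ such that the following holds for small $\varepsilon$.
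\begin{enumerate}
\item[(i)] A locked state of diameter at most $\rho_1$ has diameter at most $C\varepsilon$ and satisfies $\Phi_\tau(\gamma)\leq C\varepsilon^2$.
\item[(ii)] If $V$ is isotropic and $\diam g(0)\leq\rho_1$, then $\diam g(t)\leq C(\diam g(0)+\varepsilon)$ for all $t\geq0$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix an integer $\ell$ with $e^\ell\geq16\sqrt m$, and apply Lemma \ref{lem:lin} with $T=\ell\tau/q$. Writing $D=\diam g(0)$, we have $r=D+\ell\varepsilon/q$ and
\[
\osc\big(e^{-TQL}u(0)\big)\leq\sqrt m\,e^{-\ell}\osc u(0)\leq D/8 .
\]
If $D,\varepsilon\leq\rho_1$ and $\rho_1$ is small, \eqref{eq:duh} gives
\begin{equation}\label{eq:step}
\diam g(T)\leq2\osc u(T)\leq\frac D4+C\varepsilon+C(D+\varepsilon)^2\leq\frac D2+C_1\varepsilon .
\end{equation}
For a locked solution the left side equals $D$. Thus $D\leq2C_1\varepsilon$ and $r\leq C\varepsilon$, which proves (i).

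For (ii), require $2C_1\varepsilon\leq\rho_1$ and iterate \eqref{eq:step}. At multiples of $T$ the diameter is at most $\max(D,2C_1\varepsilon)$. The bound $|u_i|\leq Cr$ covers the intermediate times.
\end{proof}

\begin{lem}\label{lem:contr}
Let $\varepsilon$ be small, let $[h]$ be a locked state with $\diam h\leq\rho_1$, and let $g$ be any solution. Put $\mathcal{E}(t)=\dist([g(t)],[h])^2$. At any time $t_0$ at which $D=\diam g(t_0)$ is small, the upper right derivative of $\mathcal{E}$ is at most $-2(q-C(D+\varepsilon))\lambda_2\mathcal{E}(t_0)$.
\end{lem}

\begin{proof}
Choose the solution $g^*$ with state $[h]$ so that $g^*(t_0)$ is closest to $g(t_0)$, and put $y_i=g_i(g_i^*)^{-1}$. At time $t_0$, we have $\diam y\leq D+C\varepsilon$, and $\id$ minimizes $x\mapsto\sum_id(y_i,x)^2$. Comparison with $x=y_1$ shows that some $y_i$ lies within $\diam y$ of $\id$. Hence $\eta_i=\log y_i$ satisfies $|\eta_i|\leq C(D+\varepsilon)$ for every $i$. The first-order condition for the minimum is $\sum_i\eta_i(t_0)=0$.

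Let $p_{ij}=g_i^*(g_j^*)^{-1}$, so that $d(p_{ij},\id)=d(h_i,h_j)$. Subtract the equations for $g$ and $g^*$ and conjugate by $g_i^*$. The natural velocities cancel, leaving
\begin{equation}\label{eq:y}
y_i^{-1}\dot y_i=-\sum_ja_{ij}\big[f(p_{ij}y_j^{-1}y_i)-f(p_{ij})\big].
\end{equation}
That is, $\dot\eta_i=-\sum_ja_{ij}\Psi(p_{ij},\eta_i,\eta_j)$. By Lemma \ref{lem:psi} and the Cauchy--Schwarz inequality, at time $t_0$,
\[
\frac12\frac d{dt}\|\eta\|^2\leq-q\Dir(\eta)+C\max_i|\eta_i|\,\Dir(\eta)+C\Big(\sum_i\gamma_i|\eta_i|^2\Big)^{1/2}\Dir(\eta)^{1/2}.
\]
Lemmas \ref{lem:hardy} and \ref{lem:diam}(i) bound the last term by $C\varepsilon\Dir(\eta)$. The right side is therefore at most $-(q-C(D+\varepsilon))\lambda_2\|\eta\|^2$. Finally, $\mathcal{E}\leq\|\eta\|^2$ near $t_0$, with equality at $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\rho_0\leq\rho_1$ small. Then choose $\varepsilon_0\leq\rho_0$ so small that the lemmas apply and the diameter bound in Lemma \ref{lem:diam}(i) is less than $\rho_0$.

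Let $[h]$ be any locked state of diameter at most $\rho_0$. Every $g$ satisfies $\diam g\leq C\varepsilon+2\dist([g],[h])$. By Lemma \ref{lem:contr}, a ball of small radius $s$ about $[h]$ is forward invariant, and in it the distance to $[h]$ decays at rate at least $(q-C\varepsilon-Cs)\lambda_2$. Letting $s\to0$ proves the bound in (b) for $[h]$. In particular, its linearization is invertible.

For (a), use the velocities $w_1+\theta(w_i-w_1)$ with $0\leq\theta\leq1$. The pairs $(\theta,[h])$ with $[h]$ locked and $\diam h\leq\rho_0$ form a compact set. Each has $\diam h<\rho_0$ and an invertible linearization. By the implicit function theorem, the number of such states is finite and locally constant in $\theta$. At $\theta=0$, Lemma \ref{lem:diam}(i) shows that consensus is the only one. So there is exactly one at $\theta=1$. This proves (a) and (b).

For (c), Lemma \ref{lem:diam}(ii) gives $\diam g(t)\leq C\rho_0$ for all $t\geq0$. For small $\rho_0$, Lemma \ref{lem:contr} then applies at all times with $C(D+\varepsilon)\leq q/2$.

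Necessity in (d) is Lemma \ref{lem:left}. Conversely, let $\bar w$ commute with all $w_i$. Conjugation by $\exp(s\bar w)$ preserves both the system and diameters, so it fixes $[h]$ by uniqueness. Hence $\Ad_{E_{ij}}\bar w=\bar w$. Since $v_i=\Ad_{E_{1i}}v_1$ and $\sum_iv_i=n\bar w$, we get $\sum_i\Ad_{E_{1i}}(v_1-\bar w)=0$. The operator $\frac1n\sum_i\Ad_{E_{1i}}=I+O(\varepsilon)$ is invertible. Thus $v_1=\bar w$, and then $v_i=\bar w$ for all $i$.
\end{proof}

Combining Theorems \ref{thm:nec} and \ref{thm:main} with \eqref{eq:tau} locates the critical gain up to logarithmic factors.

\begin{cor}\label{cor:stab}
If $G$ is non-Abelian, then on every graph
\[
\frac c{\lambda_2\log n}\leq k_{\mathrm{stab}}\leq C\tau\leq\frac{C\log n}{\lambda_2}.
\]
\end{cor}

\subsection{Optimality of the mixing time}

For cohesive states there is no logarithmic gap.

\begin{thm}\label{thm:sharp}
There are $\rho_2,c,C>0$ such that, for every graph and every $\rho\in(0,\rho_2]$,
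\[
c\,\frac\tau\rho\leq k_{\mathrm{coh}}(\rho)\leq C\,\frac\tau\rho .
\]
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{thm:main}(a). For the lower bound, take $x\in\{0,1\}^n$ from Theorem \ref{thm:aldous} and a unit vector $W$ with $QW=qW$. Define the constant $\kappa$ by $\kappa c_A/(2q)=3+2\sqrt m$. Let $k=1$, $\sigma=\kappa\rho/\tau$ and $w_i=\sigma x_iW$. After rescaling, it suffices to show that no locked state has diameter at most $\rho$.

Suppose that one does. Apply Lemma \ref{lem:lin} with $T=\tau/q$, so that $r\leq(1+\kappa/q)\rho$. Here $b_i=\sigma(x_i-x_1)W+O(r\sigma)$. Up to a vector independent of $i$ and an error $O(r^2)$, the integral in \eqref{eq:duh} at $t=T$ equals
\[
\frac\sigma q\big(L^\dagger x-P_\tau L^\dagger x\big)W .
\]
Its oscillation is at least $(1-1/e)\sigma c_A\tau/q\geq(3+2\sqrt m)\rho$. On the other hand, $\osc u(T)\leq2\rho$ and $\osc(e^{-TQL}u(0))\leq2\sqrt m\,\rho$. So \eqref{eq:duh} forces $\rho\leq C\rho^2$, which is false for small $\rho$.
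\end{proof}

\subsection{Line Graph}

Let $a_{i,i+1}=a_{i+1,i}=1$, with all other weights zero. For Kuramoto oscillators the locking equations are $k\sin(\theta_i-\theta_{i+1})=\sum_{l\leq i}(w_l-\bar w)$. The known criterion for trees \cite{DCB} then gives $k_{\mathrm{stab}}=\lfloor n^2/4\rfloor/n$. Non-commutativity costs a further factor of $n$.

\begin{thm}\label{thm:line}
Let $G$ be non-Abelian. Suppose that the Hessian of $V$ has a negative eigenvalue at every critical point other than $\id$. Then the line graph satisfies $cn^2\leq k_{\mathrm{stab}}\leq Cn^2$.
\end{thm}

The hypothesis holds for $G$-polar Morse functions. It also holds for the trace potential on $U(N)$ and $SO(N)$, where the critical points are involutions and a rotation within the $(-1)$-eigenspace is a negative direction.

\begin{proof}
The eigenvalues of $L$ are $\mu_j=4\sin^2(\pi j/2n)\in[4j^2/n^2,\pi^2j^2/n^2]$ for $0\leq j<n$. The unit eigenvectors have entries of size at most $\sqrt{2/n}$. Thus $\delta(n^2)\leq2\sum_{j\geq1}e^{-4j^2}<1/e$, so $\tau\leq n^2$. This gives the upper bound.

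For the lower bound, take $k=1$ and $\sigma=\alpha\lambda_2$, with the velocities from the proof of Theorem \ref{thm:nec}. We show that, for a large constant $\alpha$ and all $n\geq n_0(\alpha)$, every locked state is exponentially unstable. Corollary \ref{cor:stab} covers the remaining values of $n$. The constants $c,C$ below do not depend on $\alpha$.

Suppose that some locked state is not exponentially unstable, and let $h$ and $H$ be as in that proof. Summing $F_l(h)=\omega_l$ over $l\leq i$ gives
\[
|f(E_{i,i+1})|\leq n\sigma\leq\pi^2\alpha/n .
\]
The critical points other than $\id$ form a compact set. Hence, for large $n$, each edge error $E=E_{i,i+1}$ satisfies either $V''_E(W)\geq\frac q2|W|^2$ for all $W$, or $V''_E(W)\leq-c$ for some unit vector $W$.

In the second case, take $\xi_l=W$ for $l\leq i$ and $\xi_l=0$ otherwise. All commutators in \eqref{eq:hess} vanish, so $\lambda_{\min}(H)\leq-c/n$. Lemma \ref{lem:trace} with $t'=0$ gives $e^{cn/\alpha}\leq2mn$, which is false for large $n$.

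So the first case holds on every edge. Using $[\xi_i,\xi_j]=[\xi_i,\xi_j-\xi_i]$ in \eqref{eq:hess}, we find
\[
\langle\xi,H\xi\rangle\geq\frac q2\Dir(\xi)-\frac{C\alpha}n\|\xi\|\Dir(\xi)^{1/2}\geq\frac q4\Dir(\xi)-\frac{C\alpha^2}{n^2}\|\xi\|^2 .
\]
For $\alpha\geq\max(1,3\pi^2C_0)$ we may take $t'=n^2/\alpha^2$ in \eqref{eq:heat}. By the min-max principle,
\[
e^{c\alpha}\leq C\sum_{j\geq0}e^{-qj^2/\alpha^2}\leq C\alpha .
\]
This is false for large $\alpha$.
\end{proof}

\subsection{Local stability without a condition on the gain}

We finally return to the stability theorem of \cite{SBM}, which concerns left velocity synchronized solutions and assumes only cohesiveness.

\begin{thm}\label{thm:radius}
There is $r_*>0$ such that, for every graph and gain, every left velocity synchronized solution whose initial positions lie in a ball of radius less than $r_*$ is exponentially stable. For the unit quaternions $SU(2)$, with the unit-sphere metric and $V(g)=1-\re g$, the largest such $r_*$ is $\pi/8$.
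\end{thm}

\begin{proof}
By Lemma \ref{lem:left}, we may consider an equilibrium $h$. Translate it so that $d(h_i,\id)\leq r$ for all $i$. Writing $g_i=\exp(\eta_i)h_i$, the linearized system is
\[
R_i\dot\eta_i=-\sum_ja_{ij}K_{ij}(\eta_i-\eta_j),
\]
where $R_i=\Ad_{h_i}^{-1}$ and $K_{ij}W=\frac d{ds}f(h_j^{-1}\exp(sW)h_i)|_{s=0}$. By \eqref{eq:sym}, $K_{ij}=K_{ji}$. A complex eigenvector $\eta$ with eigenvalue $\lambda$ therefore satisfies
\begin{equation}\label{eq:sector}
\lambda\sum_i\eta_i^*R_i\eta_i=-\sum_{i<j}a_{ij}(\eta_i-\eta_j)^*K_{ij}(\eta_i-\eta_j).
\end{equation}
We have $R_i=I+O(r)$ and $K_{ij}=Q+O(r)$. For small $r$, the numerical ranges of these operators lie in the open sector $\{z\neq0:|\arg z|<\pi/4\}$. Then \eqref{eq:sector} gives $\re\lambda<0$ unless $\eta$ is constant in $i$. If the linearization maps some vector to a constant $W$, summation gives $\sum_iR_iW=0$, so $W=0$. The generalized kernel thus consists exactly of the constants, which are factored out in $M$. This proves stability.

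On $SU(2)$ we have $f(g)=\im g$, so $K_{ij}W=\im(h_j^{-1}Wh_i)$ and $R_iW=h_i^{-1}Wh_i$. Left and right multiplications commute. Hence $W\mapsto h_j^{-1}Wh_i$ is an orthogonal map of the quaternions whose eigenvalues satisfy $|\arg z|\leq2r$. The operators $K_{ij}$ and $R_i$ are compressions of such maps, so the sector condition holds whenever $r<\pi/8$.

To see that $\pi/8$ is optimal, let $p=e^{\mathbf{i}\theta}$ with $\pi/4<\theta<\pi/2$, and choose $N$ with $N\cos2\theta<-1$. Join two hubs by an edge of weight $a$, and attach $N$ leaves to each hub by edges of weight one. Place the hubs at $1$ and the leaves at $p$. With $k=1$ and $w_i=F_i(h)$, this configuration $h$ is an equilibrium, and it lies in a closed ball of radius $\theta/2$.

For $\eta_i=z_i\mathbf{j}$ with $z_i\in\mathbb{C}$, the linearization of \eqref{eq:y} is $\dot z_i=-\sum_ja_{ij}h_ih_j^{-1}(z_i-z_j)$. Consider vectors equal to $\pm z$ at the two hubs and $\pm z'$ at their respective leaves. On these the system has the matrix
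\[
-\begin{pmatrix}2a+N\bar p&-N\bar p\\-p&p\end{pmatrix}.
\]
For fixed $N$ and $\theta$, one eigenvalue is $-2a/(1+N\bar p^{\,2})+o(a)$ as $a\to0$. Its real part is positive for small $a$, because $1+N\cos2\theta<0$. Since $\theta/2$ can be arbitrarily close to $\pi/8$, the result follows.
\end{proof}

In this example $V$ is $G$-polar Morse, and all errors lie in the hemisphere $\re g>0$, on which $f$ is a diffeomorphism onto its image. Cohesiveness in the gradient-bijective neighborhood, as assumed in \cite{SBM}, therefore does not by itself imply stability.

\section{Conclusion and Future Work}

For admissible potentials on compact connected Lie groups, the mixing time determines the worst-case gain for locking within a small diameter, up to constants independent of the network. On non-Abelian groups, $1/\lambda_2$ determines the worst-case gain for stable locking of any diameter, up to logarithmic factors.

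Three questions remain open here. The first is whether the logarithm in Theorem \ref{thm:nec} can be removed on all graphs, as it can on the line graph under the hypothesis of Theorem \ref{thm:line}. The second is whether a comparable obstruction to locking exists for natural velocities of zero mean. The third is whether the graph-independent domain of attraction in Theorem \ref{thm:main}(c) persists without isotropy.

\end{document}
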